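\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\diff}{\mathrm d}
\newcommand{\hp}{\hat p}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{Minimax estimation of a probability under normalized loss by quantum inverse sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A probability $p$ is to be estimated with a normalized risk that is guaranteed for all $p$. With ordinary Bernoulli trials this is done by inverse binomial sampling. This paper treats the case in which the mechanism that generates the trials can be run on a quantum computer, known as amplitude estimation. Stopping rules are constructed that estimate $p$ essentially from their own running time, and whose relative error has a distribution that does not depend on $p$. For general normalized loss functions, random choices among these rules and trivial ones are shown to approach the minimax risk over all sequential quantum procedures. That risk is determined exactly, as a function of the expected cost for small $p$, by an eigenvalue problem on the unit disc. Sharp constants follow. As $\eps\to0$, the expected number of calls that is necessary and sufficient, uniformly in $p$, is $\pi/(\eps\sqrt p)$ for normalized root mean squared error $\eps$, even if exact unbiasedness is required; $2.3155\ldots/(\eps\sqrt p)$ for normalized mean absolute error $\eps$ or mean symmetric ratio $1+\eps$; and $\sigma_\delta/(\eps\sqrt p)$ for relative error $\eps$ with confidence $1-\delta$, where $\sigma_\delta\sim\log(1/\delta)$ is given by a prolate spheroidal eigenvalue.

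\emph{Keywords:} Sequential estimation, Inverse sampling, Minimax estimator, Normalized loss, Amplitude estimation, Approximate counting.
\end{abstract}

\section{Motivation and considered sampling model}
\label{sec:motiv}

An estimate $\hp$ of a small probability $p$ is useful only if its error is small in comparison with $p$. Quality is therefore measured by a \emph{normalized risk} $\E[L(\hp/p)]$, and this risk has to be guaranteed for every value that $p$ may have. The basic questions are how much sampling such a guarantee costs, and which procedure provides it at the least cost.

For independent Bernoulli trials the standard procedure is \emph{inverse binomial sampling} \citep{Haldane45}. The number $N$ of trials up to the $r$-th success is recorded, and $p$ is estimated by $\Omega/N$, or a slight variant, for some constant $\Omega$. The expected cost is $r/p$. As $p\to0$ the risk tends to
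\begin{equation}
\label{eq:classical}
\int_0^\infty \phi(\nu)L(\Omega/\nu)\,\diff\nu,\qquad \phi(\nu)=\frac{\nu^{r-1}e^{-\nu}}{(r-1)!},
\end{equation}
and under general conditions no estimator based on this stopping rule improves on the best $\Omega$ in the limit \citep{Mendo12}. Estimators whose risk stays below its limit for all $p$ were given by \citet{MendoHernando10} for relative intervals, and by \citet{Mendo10} for linear-linear and inverse-linear loss. \citet{Huber17} replaced $N$ by a smoothed version $\tau$ such that $p\tau$ has exactly the density $\phi$, whatever the value of $p$.

In Monte Carlo work the trials are produced by a program. If that program can be run coherently, and in reverse, then the cost can be made much smaller. \citet{Brassard02} obtained relative error $\eps$, with constant confidence, from an expected number of runs of order $1/(\eps\sqrt p)$. This order is optimum \citep{Nayak99}. Simpler algorithms and better constants have been sought since then; see \citet{Aaronson20} and \citet{Fukuzawa22} for relative error, and \citet{Rall23} and \citet{Erle26} for absolute error. Estimators with small bias are given by \citet{Cornelissen23} and \citet{Rall23}.

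Sharp constants are known when the number of runs is \emph{fixed} and the error is absolute. They originate in phase estimation, where the constant for squared error is $\pi$ \citep{Buzek99,Gorecki20} and the limiting error densities are the band-limited ones \citep{Imai09}; for amplitude estimation see \citet{Lu24}. A fixed number of runs, however, cannot guarantee a small normalized risk. For the sequential problem neither the optimum procedure nor the optimum constants seem to have been determined, and there is no counterpart of \eqref{eq:classical}. The purpose of this paper is to supply them. It turns out that the optimum procedure is again a form of inverse sampling.

The following model will be used. A \emph{device} is a unitary operator $A$ on a register of qubits with initial state $\ket0$. A trial is a success if a designated qubit reads $1$. With $\Pi$ denoting the corresponding projector, the success probability is $p=\|\Pi A\ket0\|^2\in(0,1]$. A \emph{call} is an application of $A$ or $A^{-1}$, possibly controlled. A \emph{procedure} alternates calls with arbitrary quantum operations that do not depend on $A$, and that may involve a workspace and measurements. Before each call it decides from the measurement results whether to stop. It must stop with probability $1$, and it then reports $\hp\in[0,\infty]$. The number of calls $N$ is an ordinary observed random variable, in which a controlled call counts in full. Let
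\[
\eta(p)=\sup_A \E[L(\hp/p)],\qquad n(p)=\sup_A\E[N],
\]
where $A$ ranges over the devices with success probability $p$. The \emph{cost constant} of the procedure is $\limsup_{p\to0}\sqrt p\,n(p)$. It plays the role of $r$.

A \emph{loss function} is any lower semicontinuous $L:[0,\infty]\to[0,\infty]$ such that $L(x)\le C(x^j+x^{-j})$ on $(0,\infty)$ for some $C,j>0$. The main examples, extended to $0$ and $\infty$ by their limits, are the squared error $(x-1)^2$, the indicator of $|x-1|>\eps$, and the linear-linear and inverse-linear functions
\begin{equation}
\label{eq:losses}
L(x)=\begin{cases}a(1-x)&\text{if }x\le1,\\ b(x-1)&\text{if }x>1,\end{cases}
\qquad
L(x)=\begin{cases}a(1/x-1)&\text{if }x\le1,\\ b(x-1)&\text{if }x>1,\end{cases}
\end{equation}
with $a,b>0$. For $a=b=1$ the last risk is the mean of the symmetric ratio $\max\{\hp/p,p/\hp\}$, minus $1$.

Section~\ref{sec:res} introduces the procedures and states their optimality. Section~\ref{sec:disc} discusses the results, expresses the minimax risk in terms of an eigenvalue, and covers approximate counting. The proofs are collected in Section~\ref{sec:proofs}.

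\section{Main results}
\label{sec:res}

In a classical sampling plan, the probability of stopping at time $n$ with a given output is a nonnegative combination of the terms $p^i(1-p)^{n-i}$ \citep{Girshick46}. The first result says that in the quantum model any nonnegative polynomial of degree at most $n$ can be used.

\begin{theorem}
\label{thm:plans}
For $n\ge1$ and $t>0$, let $f_n(t,p)$ be a polynomial in $p$ of degree at most $n$, nonnegative on $[0,1]$, whose coefficients are Borel functions of $t$. Assume that
\[
\sum_{n=1}^\infty\int_0^\infty f_n(t,p)\,\diff t=1\qquad\text{for all }p\in(0,1].
\]
Then there is a procedure with output $\tau>0$ such that, for every device, $P[N=n,\ \tau\in\diff t]=f_n(t,p)\,\diff t$.
\end{theorem}

For a fixed number of calls, results of this kind belong to quantum signal processing \citep{Low16,Haah19,Lu24}, and the proof uses the degree reduction step of that theory. The additional property needed here is that each outcome costs only as many calls as its own degree, although the degrees are unbounded.

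A polynomial of degree $n$ in $p=\sin^2\theta$ is a trigonometric polynomial of degree $2n$ in $\theta$. For small $p$ it thus resembles a band-limited function of $n\sqrt p$. This suggests the following replacement for the gamma densities in \eqref{eq:classical}. An entire function is said to be \emph{of type} $\sigma$ if it is $O(e^{\sigma'|z|})$ for every $\sigma'>\sigma$. A \emph{profile} is a probability density $\phi$ on $(0,\infty)$ that extends to an odd entire function of type $2$. An example is $24J_2(\nu)^2/\nu^3$, where $J_2$ is the Bessel function. For $\Omega>0$, let
\begin{equation}
\label{eq:cR}
c(\phi)=\int_0^\infty\nu\phi(\nu)\,\diff\nu,\qquad
R(\phi,\Omega)=\int_0^\infty\phi(\nu)L(\Omega/\nu^2)\,\diff\nu.
\end{equation}
A profile is \emph{regular} if $c(\phi)<\infty$ and $\phi(\nu)=\nu^{2m+1}G(\nu)$, where $m\ge0$ is an integer, $G$ is entire, and for some $B\ge1$, $k\ge0$,
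\begin{equation}
\label{eq:regular}
\sup_{\RR}G\le B(1+|\nu|)^kG(\nu)\qquad\text{for all }\nu\in\RR.
\end{equation}
As will be seen, any profile with finite mean can be made regular by an arbitrarily small perturbation.

\begin{theorem}
\label{thm:pivot}
For every regular profile $\phi$ there is a procedure with output $\tau\le N$ such that $\tau\sqrt p$ has exactly the density $\phi$, for every device and every $p\in(0,1]$. With $T=\E[\tau]=c(\phi)/\sqrt p$,
\begin{equation}
\label{eq:cost}
T\le\E[N]\le T+m+2+\tfrac12(1+T)^{1/3}\log\bigl(32B(1+T)^{k+1}\bigr).
\end{equation}
\end{theorem}

This procedure, together with the estimator
\begin{equation}
\label{eq:estimator}
\hp=\Omega/\tau^2,
\end{equation}
will be called \emph{quantum inverse sampling}. By \eqref{eq:cost}, $\tau$ is the number of calls up to a term of lower order. The cost constant is $c(\phi)$, and the risk equals $R(\phi,\Omega)$ for all $p$.

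Let $\mathcal D\subset\RR^2$ consist of those points
\[
(c(\phi),R(\phi,\Omega)),\qquad (0,L(0)),\qquad (0,L(\infty))
\]
that have finite coordinates, where $\phi$ ranges over all profiles and $\Omega$ over $(0,\infty)$. The last two points correspond to the trivial procedures that report $0$ or $\infty$ without making any call. Define
\begin{equation}
\label{eq:etastar}
\eta^*(c)=\inf\{\eta':(c',\eta')\text{ is in the convex hull of }\mathcal D,\ c'\le c\},
\end{equation}
and $c_0=\inf\{c:\eta^*(c)<\infty\}$. The function $\eta^*$ is convex and nonincreasing. The main result is that it is the minimax risk.

\begin{theorem}
\label{thm:minimax}
Let $L$ be any loss function.
\begin{enumerate}
\item[(i)] Every procedure with cost constant at most $c<\infty$ satisfies
\[
\limsup_{p\to0}\eta(p)\ge\eta^*(c).
\]
\item[(ii)] For $c>c_0$ and $\eta'>\eta^*(c)$ there is a procedure with cost constant at most $c$ whose risk is the same for all $p\in(0,1]$ and is less than $\eta'$. It consists of an initial random choice among finitely many quantum inverse sampling or trivial procedures.
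\end{enumerate}
Hence, for $c>c_0$, $\eta^*(c)$ is the infimum of $\sup_p\eta(p)$ over all procedures with cost constant at most $c$.
\end{theorem}

Theorem~\ref{thm:minimax} is exact at every level of accuracy. For high accuracy the constants can be evaluated, and the bound on the cost then holds uniformly in $p$. Let $\lambda_0(s)$ be the largest eigenvalue of the kernel $\sin(s(x-y))/(\pi(x-y))$ on $[-1,1]$. It increases from $0$ to $1$ as $s$ ranges over $(0,\infty)$ \citep{Slepian61}. Let
\begin{equation}
\label{eq:sigmaab}
\sigma_{a,b}=\inf_H\int_{-\infty}^\infty\max\{-aw,bw\}H(w)\,\diff w,
\end{equation}
where $H$ ranges over the probability densities on $\RR$ of type $1$.

\begin{theorem}
\label{thm:constants}
Consider the procedures that meet one of the following requirements for every device. As $\eps\to0$, the infimum of $\sup_{p\in(0,1]}\sqrt p\,n(p)$ over these procedures is $(\sigma^*+o(1))/\eps$, with $\sigma^*$ as indicated.
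\begin{enumerate}
\item[(a)] $\E[(\hp/p-1)^2]\le\eps^2$. Here $\sigma^*=\pi$, and this remains true if $\E[\hp]=p$ is also required.
\item[(b)] $\E[L(\hp/p)]\le\eps$, for either function in \eqref{eq:losses}. Here $\sigma^*=\sigma_{a,b}$. In particular, $\sigma_{1,1}=2.3155\ldots$
\item[(c)] $P[|\hp/p-1|>\eps]\le\delta$, for fixed $\delta\in(0,1)$. Here $\sigma^*$ is the solution $\sigma_\delta$ of $\lambda_0(\sigma_\delta/2)=1-\delta$.
\end{enumerate}
In each case the constant is attained by quantum inverse sampling, without any initial random choice. It cannot be lowered even if cost and risk are constrained only in the limit $p\to0$.
\end{theorem}

\section{Discussion and additional properties}
\label{sec:disc}

\subsection{Significance of the results}

Theorem~\ref{thm:pivot} gives in the quantum model what the gamma distribution gives in the classical one. Quantiles of $\phi$ yield confidence intervals for $p$ with exact coverage, at all levels simultaneously. The choice $1/\Omega=\int\nu^{-2}\phi(\nu)\,\diff\nu$, which is possible when $m\ge1$, makes \eqref{eq:estimator} exactly unbiased. The same run gives an unbiased estimator of $\log p$, namely $-2\log\tau$ plus a known constant.

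Theorem~\ref{thm:minimax} compares these procedures with all others, and not only with other estimators under the same stopping rule. It covers, for instance, procedures that first find the order of magnitude of $p$ and then refine the estimate, and those that take medians of repeated runs.

The leading terms of the expected cost as $\eps\to0$ are as follows, where $z_{\delta/2}$ denotes the upper $\delta/2$ quantile of the standard normal distribution.
\begin{center}
\begin{tabular}{lcc}
Guarantee & Inverse binomial & Optimum quantum\\ \hline
Normalized root mean squared error $\eps$ & $1/(\eps^2p)$ & $\pi/(\eps\sqrt p)$\\
Mean symmetric ratio $1+\eps$ & $2/(\pi\eps^2p)$ & $2.3155\ldots/(\eps\sqrt p)$\\
Relative error $\eps$, confidence $1-\delta$ & $z_{\delta/2}^2/(\eps^2p)$ & $\sigma_\delta/(\eps\sqrt p)$
\end{tabular}
\end{center}
Since $1-\lambda_0(s)\sim4\sqrt{\pi s}\,e^{-2s}$ as $s\to\infty$ \citep{Fuchs64},
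\[
\sigma_\delta=\log(1/\delta)+\tfrac12\log\log(1/\delta)+O(1)\qquad\text{as }\delta\to0.
\]
The one-dimensional extremal problems that define these constants are those of fixed-size phase estimation \citep{Imai09}. Theorem~\ref{thm:constants} shows that, to first order, optional stopping does not reduce the constants, and that complete ignorance of the order of magnitude of $p$ does not increase them.

Two limitations should be noted. First, only calls are counted. The workspace at time $n$ has dimension $O(n)$, but the operations on it are obtained through a compactness argument, and their gate complexity is not studied. Second, at fixed accuracy the exact statement of Theorem~\ref{thm:minimax} concerns the cost constant. The risk is guaranteed for all $p$, whereas the expected cost for $p$ away from $0$ includes the additional terms in \eqref{eq:cost}.

\subsection{The minimax risk in terms of an eigenvalue}

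Let $\mathcal U$ be the set of complex functions $\psi\in L^2(\RR^2)$ of norm $1$ that vanish outside the unit disc, and let $\hat\psi$ denote the unitary Fourier transform.

\begin{proposition}
\label{prop:disc}
The profiles are exactly the densities of $|\xi|$ when $\xi\in\RR^2$ has density $|\hat\psi|^2$ for some $\psi\in\mathcal U$. Consequently, if
\begin{equation}
\label{eq:Lambda}
\Lambda(\kappa,\Omega)=\inf_{\psi\in\mathcal U}\int_{\RR^2}\bigl(L(\Omega/|\xi|^2)+\kappa|\xi|\bigr)|\hat\psi(\xi)|^2\,\diff\xi,
\end{equation}
then for $c>c_0$
\begin{equation}
\label{eq:dual}
\eta^*(c)=\sup_{\kappa>0}\Bigl(\min\bigl\{L(0),\,L(\infty),\,\inf_{\Omega>0}\Lambda(\kappa,\Omega)\bigr\}-\kappa c\Bigr).
\end{equation}
\end{proposition}

The number $\Lambda(\kappa,\Omega)$ is the lowest Dirichlet eigenvalue on the unit disc of the operator with symbol $L(\Omega/|\xi|^2)+\kappa|\xi|$. In particular, the infimum of $c(\phi)$ over all profiles is the lowest Dirichlet eigenvalue of $(-\Delta)^{1/2}$ on the disc, which is $2.006\ldots$ \citep{Dyda17}. If $L(0)=L(\infty)=\infty$, as happens for inverse-linear loss, no procedure with a smaller cost constant has bounded risk. For $L(x)=|\log x|$ this threshold is sharp, because every profile with finite mean then has finite risk.

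\subsection{Approximate counting}

In approximate counting, a list of $K$ items contains $M\ge1$ marked ones, $p=M/K$, and the cost is the number of queries to the quantum membership oracle. The preceding results carry over, with one query corresponding to two calls.

\begin{proposition}
\label{prop:count}
The procedures of Theorem~\ref{thm:plans} can be run with $\lceil N/2\rceil$ queries. Conversely, assume that for every $K$ there is an algorithm that, on every input with $M\ge1$, has risk at most $\eta'$ and makes at most $(c/2)\sqrt{K/M}$ queries on average. Then $\eta'\ge\eta^*(c)$. Under each requirement of Theorem~\ref{thm:constants}, the optimum bound of this form on the expected number of queries is
\[
\frac{\sigma^*+o(1)}{2\eps}\sqrt{K/M}.
\]
\end{proposition}

\section{Proofs}
\label{sec:proofs}

Three classical facts about an entire function $f$ of type $\sigma$ will be used \citep[chapters 6 and 7]{Boas54}.
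\begin{enumerate}
\item[(E1)] If $f$ is bounded on $\RR$, then $|f(z)|\le e^{\sigma|\Imag z|}\sup_\RR|f|$.
\item[(E2)] If $f$ is integrable on $\RR$, then it is bounded there, and its Fourier transform vanishes outside $(-\sigma,\sigma)$.
\item[(E3)] If $f$ is integrable and nonnegative on $\RR$, then $f=|g|^2$ on $\RR$, where $g$ is the Fourier transform of an $L^2$ function supported in $[-\sigma/2,\sigma/2]$.
\end{enumerate}
With $\sinc x=(\sin x)/x$, define for $l\in\mathbb N$
\[
\chi_l(\nu)=\sum_{j=-1}^1\sinc^{2l}(\nu/l+j\pi/2).
\]
This function is even and of type $2$. On $\RR$ it lies between two positive multiples of $(1+|\nu|)^{-2l}$.

\begin{proof}[Proof of Theorem~\ref{thm:plans}]
A \emph{pair of degree} $n$ is $w=(u,v)$, with
\[
u=\sum_{j\text{ even}}w^{(j)}x^{n-j}y^j,\qquad v=\sum_{j\text{ odd}}w^{(j)}x^{n-j}y^j,
\]
where the coefficients $w^{(0)},\dots,w^{(n)}$ belong to a real Hilbert space. Its \emph{weight} is $\|u\|^2+\|v\|^2$ evaluated at $x=\sqrt p$, $y=\sqrt{1-p}$. This is a polynomial in $p$ of degree at most $n$. A scalar pair with zero weight is zero. Thus equivalence of norms, applied to each coordinate, gives
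\begin{equation}
\label{eq:norms}
\sum_j\|w^{(j)}\|^2\le C_n\int_0^1\bigl(\|u\|^2+\|v\|^2\bigr)\,\diff p,
\end{equation}
with $C_n$ depending only on $n$. The notation $w\cong w'$ means that the coefficients of the two pairs have the same Gram matrix, so that an isometry takes one to the other. The map
\[
\mathcal C(u,v)=(xu+yv,\ yu-xv)
\]
raises the degree by one and preserves the weight, and $\mathcal C^2$ is multiplication by $x^2+y^2$. A \emph{reflection} will mean a symmetric orthogonal matrix $Q$. It acts on pairs by $Q\cdot(u,v)=(u,Qv)$.

\emph{Step 1: the stopping branches.} By the Markov--Luk\'acs theorem \citep[theorem 1.21.1]{Szego75}, a polynomial of degree $d$ that is nonnegative on $[0,1]$ equals $g_1^2+p(1-p)g_2^2$ if $d$ is even, and $pg_1^2+(1-p)g_2^2$ if $d$ is odd, where $g_1,g_2$ are real polynomials and each term has degree at most $d$. After homogenizing, it is the weight of a scalar pair of degree $d$. Applying $\mathcal C$, it is also the weight of a scalar pair of any higher degree.

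The map from scalar pairs of degree $n$ to their weights is continuous on a Euclidean space, and so it has a Borel right inverse. Hence there are scalar pairs $s_n(t)$ of degree $n$, measurable in $t$, with weight $f_n(t,\cdot)$. By \eqref{eq:norms} they define a pair $s_n$ with coefficients in $L^2(0,\infty)$ and weight $\int f_n(t,p)\,\diff t$. It follows that
\[
S_n(p)=1-\sum_{j=1}^n\int_0^\infty f_j(t,p)\,\diff t
\]
is a polynomial of degree at most $n$, with $0\le S_n\le1$ on $[0,1]$ and $S_0=1$.

\emph{Step 2: the continuing branches.} It will be shown that for all $n\ge1$ there are a pair $w_{n-1}$ of degree $n-1$ and weight $S_{n-1}$, with coefficients in $\RR^{n+1}$, and a reflection $Q_n$ of $\RR^{n+1}$, such that
\begin{equation}
\label{eq:recursion}
Q_n\cdot\mathcal Cw_{n-1}\cong s_n\oplus w_n.
\end{equation}
First fix a horizon $h$, and take for $w_h$ a scalar pair of degree $h$ and weight $S_h$. Suppose that $w_n$ has been constructed, where $1\le n\le h$. The pair $s_n\oplus w_n$ has $n+1$ coefficients, and therefore has an isometric copy $(u,v)$ in $\RR^{n+1}$. Its weight is $S_{n-1}$. Hence, as polynomials in $x$ and $y$,
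\[
u^{\mathsf T}u+v^{\mathsf T}v=(x^2+y^2)^nS_{n-1}\bigl(x^2/(x^2+y^2)\bigr),
\]
because both sides are forms of degree $2n$ that agree on an arc of the unit circle. Since $S_{n-1}$ has degree at most $n-1$, the right-hand side vanishes at $(x,y)=(1,\mathrm i)$. By parity, $u(1,\mathrm i)=u^\circ$ and $v(1,\mathrm i)=\mathrm iv^\circ$ with $u^\circ,v^\circ$ real. It follows that $\|u^\circ\|=\|v^\circ\|$.

Choose a reflection $Q_n$ with $Q_nv^\circ=u^\circ$. Both components of $\mathcal C(u,Q_nv)$ vanish at $(1,\mathrm i)$. Being real forms, they are divisible by $x^2+y^2$. Thus
\[
w_{n-1}=\mathcal C(u,Q_nv)/(x^2+y^2)
\]
is a pair of degree $n-1$ with $\mathcal Cw_{n-1}=(u,Q_nv)$. It has weight $S_{n-1}$ and satisfies \eqref{eq:recursion}.

This solves \eqref{eq:recursion} for $n\le h$. For fixed $n$, the coefficients of $w_{n-1}$ are bounded independently of $h$ by \eqref{eq:norms}, and $Q_n$ lies in a compact set. A diagonal argument gives a sequence of horizons along which all of them converge. Weights and Gram matrices are continuous functions of the coefficients, so the limits satisfy \eqref{eq:recursion} for every $n$.

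\emph{Step 3: the procedure.} Let $x=\sqrt p$ and $y=\sqrt{1-p}$. Write $A\ket0=x\ket g+y\ket{g'}$, where the unit vectors $\ket g$, $\ket{g'}$ lie in the range and the kernel of $\Pi$ respectively. Put $\ket{0'}=A^{-1}(y\ket g-x\ket{g'})$, which is orthogonal to $\ket0$. A pair $(u,v)$ of degree $n$ represents the following unnormalized state of the register and the workspace:
\[
\ket0\otimes u+\ket{0'}\otimes v\quad(n\text{ even}),\qquad
\ket g\otimes u+\ket{g'}\otimes v\quad(n\text{ odd}).
\]
(For $p=1$ the component $v$ vanishes, and the primed vectors are not needed.) A call to $A$ for $n$ even, or to $A^{-1}$ for $n$ odd, changes $w$ into $\mathcal Cw$. The action of a reflection $Q$ is implemented by the unitary operator
\begin{equation}
\label{eq:controlled}
\Pi'\otimes I+(I-\Pi')\otimes Q,
\end{equation}
where $\Pi'$ is the projector onto $\ket0$ for $n$ even and $\Pi'=\Pi$ for $n$ odd. This operator does not depend on $A$.

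The procedure starts from $w_0$, which is $\ket0$ times a fixed unit vector. At stage $n$ it makes a call, applies $Q_n$, and applies to the workspace the isometry given by \eqref{eq:recursion}. The state is then $s_n\oplus w_n$. The procedure measures which summand is occupied. In the second case it continues. In the first it measures the variable $t$ of $L^2(0,\infty)$, and stops with output $\tau=t$; this is a generalized measurement on the finite-dimensional span of the coefficients of $s_n$. The joint density of $N=n$ and $\tau=t$ is the weight of $s_n(t)$, which is $f_n(t,p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
The required density of $\tau$ is
\begin{equation}
\label{eq:taudensity}
\sqrt p\,\phi(t\sqrt p)=t^{2m+1}p^{m+1}G(t\sqrt p).
\end{equation}
It will be written as a sum of nonnegative polynomials by means of monotone approximation, as is done in the simulation of one coin from another \citep{Nacu05}.

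The function $G$ is even and of type $2$, and by \eqref{eq:regular} it is positive and bounded on $\RR$. Let $\bar G=\sup_\RR G$. Fix $t>0$ and put $\alpha=(1+t)^{-1/3}$. By (E1), $|G(tz)|\le\bar Ge^{2t\sinh\alpha}$ inside the ellipse with foci $\pm1$ and semiminor axis $\sinh\alpha$. The $j$-th Chebyshev coefficient of $x\mapsto G(tx)$ is therefore at most $2\bar Ge^{2t\sinh\alpha-j\alpha}$ in absolute value \citep[theorem 8.1]{Trefethen13}, and it is zero for $j$ odd. Truncating the Chebyshev series at degree $2d$ gives a polynomial $P_d$ of degree at most $d$ in $p=x^2$. Since $\sinh\alpha\le\alpha+\alpha^3/5$ and $t\alpha^3\le1$, for $p\in[0,1]$
\[
|P_d(p)-G(t\sqrt p)|\le\frac{2\bar Ge^{2t\sinh\alpha-2d\alpha}}{e^{2\alpha}-1}\le\frac{2\bar G}{\alpha}\,e^{-2\alpha(d-t)}.
\]
By \eqref{eq:regular}, the relative error is at most $2B(1+t)^{k+1}e^{-2\alpha(d-t)}$. For $i\ge1$ this does not exceed $3^{-i}$ when $d$ equals
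\[
d_i=\Bigl\lceil t+\tfrac12(1+t)^{1/3}\log\bigl(2\cdot3^iB(1+t)^{k+1}\bigr)\Bigr\rceil.
\]
Let $G_0=0$ and $G_i=(1-2\cdot3^{-i})P_{d_i}$. Then
\begin{equation}
\label{eq:sandwich}
1-3^{1-i}\le G_i(p)/G(t\sqrt p)\le1-3^{-i}\qquad\text{for }i\ge1,\ p\in[0,1].
\end{equation}
Hence the polynomials $G_i-G_{i-1}$ are nonnegative on $[0,1]$, have degree at most $d_i$, and add up to $G(t\sqrt p)$. They depend measurably on $t$. Define
\[
f_n(t,p)=t^{2m+1}p^{m+1}\sum_{i:\ d_i+m+1=n}\bigl(G_i(p)-G_{i-1}(p)\bigr).
\]
The sum over $n$ is \eqref{eq:taudensity}. Thus Theorem~\ref{thm:plans} applies, $\tau\sqrt p$ has density $\phi$, and $N\ge\tau$.

Given $\tau=t$, $N$ is distributed as $d_Y+m+1$, where $Y\ge1$ is an integer variable with $P[Y>i]=1-G_i(p)/G(t\sqrt p)$. By \eqref{eq:sandwich}, $\E[Y]\le5/2$. As $2\cdot3^{5/2}<32$,
\[
\E[N\mid\tau]\le\tau+m+2+\tfrac12(1+\tau)^{1/3}\log\bigl(32B(1+\tau)^{k+1}\bigr).
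\]
The functions $s^{1/3}$ and $s^{1/3}\log s$ are concave for $s\ge1$, so Jensen's inequality gives \eqref{eq:cost}.
\end{proof}

\begin{lemma}
\label{lem:sine}
A random variable $V\in(0,\infty)$ has a profile as its density if and only if $\E[\sin(sV)]=0$ for all $s\ge2$. Every profile satisfies $|\phi(z)|\le(4/\pi)e^{2|\Imag z|}$.
\end{lemma}

\begin{proof}
Necessity follows from (E2). If the condition holds, the odd extension of the distribution of $V$ has a continuous Fourier transform supported in $[-2,2]$. By Fourier inversion it has the density
\[
\phi(\nu)=\frac2\pi\int_0^2\E[\sin(sV)]\sin(s\nu)\,\diff s,
\]
which is odd and entire and satisfies the stated bound.
\end{proof}

The next lemma contains the lower bound. Its proof averages over the scale of $p$, in the manner of the invariance arguments of \citet{Kiefer57}, and identifies the distributions that can arise in the limit.

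\begin{lemma}
\label{lem:lower}
For each $\theta\in\RR$ let a distribution of $(N,\hp)$ be given, with $N$ finite if $\sin\theta\ne0$. Assume that, for every integer $n\ge0$ and every continuous real function $h$ on $[0,\infty]$, the function $\theta\mapsto\E_\theta[h(\hp);N=n]$ is an even trigonometric polynomial of degree at most $2n$. If $\limsup_{\theta\downarrow0}\theta\E_\theta[N]\le c<\infty$, then
\[
\limsup_{\theta\downarrow0}\E_\theta[L(\hp/\sin^2\theta)]\ge\eta^*(c).
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $\eta'$; it may be assumed finite. Draw $\theta$ with density $1/(j\theta)$ on $[e^{-2j},e^{-j}]$, and then draw $(N,\hp)$ from the corresponding distribution. Along a subsequence of values of $j\to\infty$, the vector $(\theta/\sqrt{\hp},\,N\theta)$ converges in distribution on the compact set $[0,\infty]^2$ to some $(U,V)$. Then $\hp/\sin^2\theta$ converges in distribution to $U^{-2}$. By lower semicontinuity,
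\begin{equation}
\label{eq:limitbounds}
\E[V]\le c,\qquad\E[L(U^{-2})]\le\eta'.
\end{equation}
On the event $\mathcal E=\{0<U<\infty\}$ put $W=V/U$. It will be shown that
\begin{equation}
\label{eq:sinezero}
\E[g(W)\sin(sU);\mathcal E]=0\qquad\text{for }s\ge2D,
\end{equation}
whenever $D>0$ and $g$ is a continuous function on $[0,\infty]$ that vanishes on $[D,\infty]$.

Let $h\ge0$ be continuous with support in $[1/2,1]$ and $\int h(u)\,\diff u/u=1$. For $x>0$ define $\Phi(x)=\E[g(W)h(U/x);\mathcal E]$. The integrand, taken as $0$ outside $\mathcal E$, is a continuous function of $(U,V)$. Thus, along the subsequence,
\[
\Phi(x)=\lim_j\frac1j\int_{e^{-2j}}^{e^{-j}}\E_\theta\Bigl[g\bigl(N\sqrt{\hp}\bigr)\,h\Bigl(\frac{\theta}{x\sqrt{\hp}}\Bigr)\Bigr]\frac{\diff\theta}\theta.
\]
Substitute $\theta=\beta x$. Restoring the original limits of integration changes the expression by $O(|\log x|/j)$. Hence $\Phi(x)=\lim_j\Phi_j(x)$, where
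\[
\Phi_j(x)=\frac1j\int_{e^{-2j}}^{e^{-j}}\E_{\beta x}\Bigl[g\bigl(N\sqrt{\hp}\bigr)\,h\bigl(\beta/\sqrt{\hp}\bigr)\Bigr]\frac{\diff\beta}\beta.
\]
The term in brackets does not depend on $x$, and it vanishes unless $N\beta\le D$. By the hypothesis, its expectation is an even entire function of $x$ of type $2D$. It is bounded on $\RR$ by $C=\max|g|\max h$. By (E1), $\Phi_j$ is even and entire with $|\Phi_j(z)|\le Ce^{2D|\Imag z|}$. By Vitali's theorem, $\Phi$ extends to an entire function with the same properties.

Dominated convergence gives $\Phi(0)=0$, and $\int_0^\infty|\Phi(x)|\,\diff x/x\le\max|g|$. Therefore $\Phi(x)/x$ is odd, entire, of type $2D$ and integrable. By (E2), for $s\ge2D$,
\[
0=\int_0^\infty\Phi(x)\sin(sx)\frac{\diff x}x=\int h(u)\E[g(W)\sin(sU/u);\mathcal E]\frac{\diff u}u.
\]
Letting the support of $h$ shrink to $\{1\}$ proves \eqref{eq:sinezero}.

Consider the conditional distribution of $U$ given $\mathcal E$ and $W=\omega$. Applying \eqref{eq:sinezero} with rational $D$ and $s$, and using continuity in $s$, shows that for almost every $\omega$ its sine transform vanishes for all $s\ge2\omega$. The sine transform of a probability distribution on $(0,\infty)$ cannot vanish identically, so $\omega>0$. By Lemma~\ref{lem:sine}, the conditional density of $V=\omega U$ is a profile $\phi_\omega$. Since $U^{-2}=\omega^2/V^2$, the conditional mean of $(V,L(U^{-2}))$ is
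\[
\bigl(c(\phi_\omega),\,R(\phi_\omega,\omega^2)\bigr).
\]
Outside $\mathcal E$, $V\ge0$ and $L(U^{-2})$ is $L(0)$ or $L(\infty)$. By \eqref{eq:limitbounds}, there is thus an integrable random vector with values in $\mathcal D$ whose mean is at most $(c,\eta')$ in each coordinate. The mean of a random vector in $\RR^2$ lies in the convex hull of any set that almost surely contains the vector. Hence $\eta'\ge\eta^*(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(i) Let $A_\theta$ act on the designated qubit as the real rotation through the angle $\theta$, and as the identity on the other qubits. Its success probability is $\sin^2\theta$. The polynomial method \citep{Beals01} applies as follows. A call, including any control and any choice between $A_\theta$ and its inverse, is a unitary operator that is a trigonometric polynomial of degree at most $1$ in $\theta$. Its action on density operators has degree at most $2$. All other operations are linear maps independent of $\theta$. Hence $\E[h(\hp);N=n]$ is a trigonometric polynomial of degree at most $2n$. The average of the distributions under $A_\theta$ and $A_{-\theta}$ then satisfies the hypotheses of Lemma~\ref{lem:lower}, and (i) follows.

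(ii) Being convex, $\eta^*$ is continuous on $(c_0,\infty)$. Thus some finite convex combination of points of $\mathcal D$ has first coordinate less than $c$ and second coordinate less than $\eta'$. In view of Theorem~\ref{thm:pivot}, it suffices to approximate each point $(c(\phi),R(\phi,\Omega))\in\mathcal D$ using regular profiles.

Let $\phi_0$ be the profile proportional to $\nu^{2m_0+1}\chi_l(\nu)$. By the growth condition on $L$, taking first $m_0$ and then $l$ large enough makes $c(\phi_0)$ and $R(\phi_0,\Omega)$ finite. For $\gamma\in(0,1)$ let $\phi_\gamma=(1-\gamma)\phi+\gamma\phi_0$, and let $2m+1$ be the order of its zero at the origin. Then $m\le m_0$. The function $G(\nu)=\phi_\gamma(\nu)/\nu^{2m+1}$ is entire, and positive on $\RR$. It is bounded on $\RR$ by Lemma~\ref{lem:sine}, and it is at least a positive multiple of $\chi_l(\nu)$ for $|\nu|\ge1$. Therefore $\phi_\gamma$ is regular. The quantities \eqref{eq:cR} are affine in $\gamma$, and letting $\gamma\to0$ completes the proof.
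\end{proof}

For cases (a), (b) and (c) of Theorem~\ref{thm:constants}, let $\ell(w)$ be $w^2$, $\max\{-aw,bw\}$ and the indicator of $|w|>1$ respectively. Let $\rho(\sigma)$ be the infimum of $\int\ell H$ over the probability densities $H$ on $\RR$ of type $\sigma$.

\begin{lemma}
\label{lem:rho}
In the three cases, $\rho(\sigma)$ equals $\pi^2/\sigma^2$, $\sigma_{a,b}/\sigma$ and $1-\lambda_0(\sigma/2)$ respectively. In each case $\rho$ is convex, has a negative derivative, and satisfies $\rho(0+)=\sup\ell$. Moreover, $\sigma_{1,1}=2.3155\ldots$
\end{lemma}

\begin{proof}
By (E3), the densities of type $\sigma$ are the functions $|\hat\psi|^2$ with $\psi\in L^2(\RR)$ of norm $1$ supported in $[-\sigma/2,\sigma/2]$. In case (a), $\int\ell H=\int|\psi'|^2$, whose minimum is $\pi^2/\sigma^2$.

Case (b) follows by scaling. The constant $\sigma_{a,b}$ is finite by case (a), and it is positive because densities of type $1$ are bounded by $1/\pi$. For $a=b=1$, $\rho(2)$ is the lowest Dirichlet eigenvalue of $(-\Delta)^{1/2}$ on $(-1,1)$, which is $1.15777\ldots$ \citep{Kulczycki10}; and $\sigma_{1,1}=2\rho(2)$.

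In case (c) the formula is the energy concentration theorem of \citet{Slepian61}. It remains to prove that $\lambda_0'$ is positive and nonincreasing. Let $e_s$ be the eigenfunction associated with $\lambda_0(s)$, with norm $1$ in $L^2(-1,1)$, and let $e_0=1/\sqrt2$. It is known \citep{Slepian61,Fuchs64,Slepian65} that $e_s$ is even, smooth and positive on $[-1,1]$, and that for some constant $\mu_s$
\[
\bigl((1-x^2)e_s'\bigr)'=(s^2x^2-\mu_s)e_s,\qquad \lambda_0'(s)=2e_s(1)^2\lambda_0(s)/s.
\]
For $t>s\ge0$, the function $(1-x^2)(e_t'e_s-e_te_s')$ vanishes at $0$ and $1$. Its derivative is $((t^2-s^2)x^2-\mu_t+\mu_s)e_se_t$, which must then be first negative and afterwards positive on $(0,1)$. Thus the function is nonpositive, and $e_t/e_s$ is nonincreasing on $[0,1]$. The normalization forces $e_t(1)\le e_s(1)$. In particular $2e_s(1)^2\le1$, so that $\lambda_0(s)/s$ is nonincreasing. Hence $\lambda_0'$ is a product of positive nonincreasing functions.
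\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}]
In the three cases, let $L_\eps(x)$ be $(x-1)^2/\eps^2$, $L(x)/\eps$ and the indicator of $|x-1|>\eps$; and let $\bar\eta$ be $1$, $1$ and $\delta$. The requirement is then $\E[L_\eps(\hp/p)]\le\bar\eta$, and by Lemma~\ref{lem:rho}, $\rho(\sigma^*)=\bar\eta$. In all cases
\begin{equation}
\label{eq:Leps}
L_\eps(x)\ge\ell((x-1)/\eps).
\end{equation}

\emph{Lower bound.} Let $\kappa=-\rho'(\sigma^*)>0$ and $\ell_\infty=\sup\ell$. By Lemma~\ref{lem:rho},
\[
J^*:=\bar\eta+\kappa\sigma^*=\min_{\sigma>0}(\rho(\sigma)+\kappa\sigma)\le\ell_\infty.
\]
It will be shown that
\begin{equation}
\label{eq:support}
\liminf_{\eps\to0}\ \inf_{(c',\eta')\in\mathcal D}(\eta'+\kappa\eps c')\ge J^*,
\end{equation}
where $\mathcal D$ is formed with the loss $L_\eps$. By \eqref{eq:etastar}, the inequality $\eta^*(c)\le\bar\eta$ then forces $\eps c\ge\sigma^*-o(1)$, and the lower bound follows from Theorem~\ref{thm:minimax}(i).

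The trivial points cause no difficulty, since $L_\eps(0)$ and $L_\eps(\infty)$ tend to $\ell_\infty$. Consider a sequence $\eps_j\to0$, profiles $\phi_j$ and constants $\omega_j>0$ such that
\[
J_j=R(\phi_j,\omega_j^2)+\kappa\eps_jc(\phi_j)
\]
tends to a finite limit $J$. It has to be proved that $J\ge J^*$. Passing to a subsequence, $\sigma_j=\eps_j\omega_j$ tends to some $\sigma\in[0,\infty]$. For $\nu$ with density $\phi_j$, define $w$ by $\nu=\omega_j(1-\eps_jw/2)$. Its density on $(-\infty,2/\eps_j)$ is
\[
H_j(w)=(\sigma_j/2)\,\phi_j(\omega_j-\sigma_jw/2),
\]
and $|H_j(z)|\le(2\sigma_j/\pi)e^{\sigma_j|\Imag z|}$ by Lemma~\ref{lem:sine}. By \eqref{eq:Leps},
\begin{equation}
\label{eq:Jj}
J_j\ge\E\bigl[\ell(q_j(w))+\kappa\sigma_j(1-\eps_jw/2)\bigr],\qquad q_j(w)=\frac{(1-\eps_jw/2)^{-2}-1}{\eps_j}.
\end{equation}
The function $q_j$ is increasing, and $q_j(w)\to w$ locally uniformly. Thus, for fixed $D$ and large $j$, the first term in the expectation is at least $\min\{\ell(-D/2),\ell(D/2)\}$ when $|w|>D$. This minimum tends to $\ell_\infty$ as $D\to\infty$.

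If $\sigma=0$, the bound on $H_j$ gives $P[|w|\le D]\to0$ for every $D$. If $\sigma=\infty$, the same follows from the second term in \eqref{eq:Jj} and the finiteness of $J$. In both cases $J\ge\ell_\infty\ge J^*$. Otherwise, by Montel's theorem, a subsequence of $H_j$ converges locally uniformly to a function $H$ of type $\sigma$. It is nonnegative on $\RR$, with $\zeta=\int H\le1$. Apply Fatou's lemma to \eqref{eq:Jj} on $|w|\le D$, use the preceding bound on $|w|>D$, and let $D\to\infty$. With the convention $0\cdot\infty=0$, this gives
\[
J\ge\int(\ell+\kappa\sigma)H+(1-\zeta)\ell_\infty\ge\zeta(\rho(\sigma)+\kappa\sigma)+(1-\zeta)\ell_\infty\ge J^*.
\]
This establishes \eqref{eq:support}.

\emph{Upper bound.} Fix $\sigma>\sigma^*$. There is a density $H_1$, of some type smaller than $\sigma$, with $\int\ell H_1<\bar\eta$. Let $H$ be the density proportional to
\[
H_1(w)\sinc^{10}(\gamma w)+\gamma'\chi_5(\sigma w/2).
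\]
If first $\gamma>0$ and then $\gamma'>0$ are taken small enough, $H$ is of type $\sigma$ and $\int\ell H<\bar\eta$. In addition, $H$ lies between two positive multiples of $(1+|w|)^{-10}$. In what follows, constants may depend on $H$, $a$ and $b$, but not on $\eps\le1$ or $p$.

Put $\omega=\sigma/\eps$ and $\Omega=\omega^2$, and let $\phi$ be the profile proportional to
\[
\nu^5\Bigl(H\bigl(2(\omega-\nu)/\sigma\bigr)+H\bigl(2(\omega+\nu)/\sigma\bigr)\Bigr).
\]
It is regular, with $m=2$, $k=10$ and $B=O(\eps^{-10})$. Write $z=|1-\eps w/2|$. Then $\phi$ is the density of $\omega z$ when $w\in\RR$ has density proportional to $z^5H(w)$. Therefore
\[
c(\phi)=\omega\,\frac{\int z^6H(w)\,\diff w}{\int z^5H(w)\,\diff w},\qquad
R(\phi,\Omega)=\frac{\int L_\eps(z^{-2})z^5H(w)\,\diff w}{\int z^5H(w)\,\diff w}.
\]
As $\eps\to0$, $z\to1$ and $L_\eps(z^{-2})\to\ell(w)$ for almost every $w$. Since $z\le1+|w|$ and $|1-z^2|\le\eps(1+|w|)^2$, in all cases $L_\eps(z^{-2})z^5=O((1+|w|)^7)$. Dominated convergence gives
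\[
\eps c(\phi)\to\sigma,\qquad R(\phi,\Omega)\to\int\ell H<\bar\eta.
\]
So for small $\eps$ the procedure of Theorem~\ref{thm:pivot} meets the requirement for every device. In \eqref{eq:cost}, $T\ge c(\phi)$ and hence $\log B=O(\log T)$. Consequently
\[
\E[N]\le T+O(T^{1/3}\log T)\le T\bigl(1+O(\eps^{2/3}\log(1/\eps))\bigr)
\]
uniformly in $p$, and $\eps\sup_p\sqrt p\,n(p)\to\sigma$. As $\sigma>\sigma^*$ was arbitrary, the upper bound follows.

Finally, in case (a) the number $\mu=\E[\hp/p]$ does not depend on the device, and $|\mu-1|\le\eps$. The estimator $\hp/\mu$ is unbiased and has the form \eqref{eq:estimator}. Its normalized mean squared error is at most $\eps^2R(\phi,\Omega)/(1-\eps)^2$, which is less than $\eps^2$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
For $\psi\in\mathcal U$ the density of $|\xi|$ is
\[
\nu\int_0^{2\pi}|\hat\psi(\nu\cos\alpha,\nu\sin\alpha)|^2\,\diff\alpha.
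\]
The integral extends to an even entire function of $\nu$ of type $2$, so this density is a profile.

Conversely, let $\phi$ be a profile. By (E3), $\phi(\nu)/\nu=|g(\nu)|^2$ on $\RR$, where $g$ is entire and $|g(z)|\le Ce^{|\Imag z|}$. Let $g_0$ and $g_1$ be the even and odd parts of $g$. Since $\phi(\nu)/\nu$ is even, it equals $|g_0|^2+|g_1|^2$. Define
\[
\Psi(\xi)=(2\pi)^{-1/2}\bigl(g_0(|\xi|)+(\xi_1+\mathrm i\xi_2)\,g_1(|\xi|)/|\xi|\bigr).
\]
Integration over the angle shows that $|\Psi|^2$ is a probability density under which $|\xi|$ has density $\phi$. Both $g_0(\nu)$ and $g_1(\nu)/\nu$ are entire functions of $\nu^2$, and $|\Imag(z_1^2+z_2^2)^{1/2}|\le|\Imag z|$ for $z\in\mathbb C^2$. Thus $\Psi$ extends to an entire function with $|\Psi(z)|\le C'(1+|z|)e^{|\Imag z|}$. By the Paley--Wiener--Schwartz theorem, $\Psi=\hat\psi$ with $\psi\in\mathcal U$.

It follows that, for $\kappa>0$, the minimum in \eqref{eq:dual} is the infimum of $\eta'+\kappa c'$ over $\mathcal D$. By \eqref{eq:etastar} this equals $\inf_{c'\ge0}(\eta^*(c')+\kappa c')$, so the right-hand side of \eqref{eq:dual} is at most $\eta^*(c)$. Equality is obtained by taking $-\kappa$ to be the slope of a supporting line of $\eta^*$ at $c$, or by letting $\kappa\to0$ if that slope is $0$.
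\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
In the proof of Theorem~\ref{thm:plans}, let $A$ prepare the uniform superposition of the items, which needs no query, and let $\Pi$ be the projector onto the marked items. Only the operators \eqref{eq:controlled} with $n$ odd depend on the input. Writing $Q=I-2F$, with $F$ a projector, such an operator equals
\[
I\otimes(I-F)+(2\Pi-I)\otimes F.
\]
This is one controlled phase query. Hence $\lceil N/2\rceil$ queries suffice.

For the converse, let $N$ be twice the number of queries, and average the distribution of $(N,\hp)$ over all inputs with $M$ marked items. For $h$ continuous on $[0,\infty]$, $\E[h(\hp);N=n]$ is then a polynomial of degree at most $n$ in $p=M/K$ \citep{Beals01}. It is bounded by $\max|h|$ on $\{0,1/K,\dots,1\}$. By Lagrange interpolation at $n+1$ well separated grid points, its coefficients are at most $C_n\max|h|$ for large $K$. A diagonal argument, with $h$ in a countable dense set, gives a sequence of values of $K$ along which these polynomials converge uniformly on $[0,1]$ for every $n$ and $h$.

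For each $p$ the limits are positive linear functionals of $h$, because the grids become dense. They define a distribution of $(N,\hp)$, with any missing mass assigned to $N=\infty$. If $M/K\to p>0$, the bound on the expected number of queries makes $N$ tight. So no mass is missing, and the distributions converge weakly. By lower semicontinuity, the limit satisfies $\E[N]\le c/\sqrt p$ and $\E[L(\hp/p)]\le\eta'$. With $p=\sin^2\theta$, Lemma~\ref{lem:lower} gives $\eta'\ge\eta^*(c)$.

The last assertion follows from \eqref{eq:support} and the upper bound in Theorem~\ref{thm:constants}.
\end{proof}

\end{document}
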